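\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,theorem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theorembodyfont{\rm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\textbf{PROOF.}}{\hfill$\Box$\medskip}

\newcommand{\naf}{{\sim}}
\newcommand{\IF}{\leftarrow}
\newcommand{\true}{\mathbf{t}}
\newcommand{\false}{\mathbf{f}}
\newcommand{\und}{\mathbf{u}}
\newcommand{\Hb}{\mathrm{Hb}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\SM}{\mathrm{SM}}
\newcommand{\ST}{\mathsf{ST}}
\newcommand{\PS}{\mathsf{PS}}
\newcommand{\MS}{\mathsf{MS}}
\newcommand{\LS}{\mathsf{LS}}
\newcommand{\GT}{\mathsf{GT}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sat}{\mathit{sat}}

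\begin{document}

\title{Four Levels of Unfolding\\ in Stable Model Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partial stable models can be reduced to total ones by rewriting a program one rule at a time. This paper determines all reductions of this kind among ten formalisms for finite propositional programs: stable, partial stable, M-stable (regular) and L-stable models, and generate-and-test pairs, each with and without disjunction. Partial models may be filtered by queries on truth values. The formalisms fall into four levels. Within a level and upwards there are linear, modular translations that preserve solutions one-to-one. Downwards no modular translation preserves even the existence of a solution, provided that the size of the translation of a rule is bounded by some function of its number of atom occurrences. No complexity-theoretic assumption is used. In particular, regular models of normal programs are equivalent to generate-and-test with two normal programs, and are strictly stronger than disjunctive stable models, although all three lie on the second level of the polynomial hierarchy. The same four levels appear when modularity is dropped. For every set of models we determine, up to a constant factor, the least treewidth of a representation of unrestricted size in each formalism.
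\end{abstract}

\section{INTRODUCTION}

An engine for one semantics of logic programs can serve another if there is a good translation between the two. Janhunen, Niemel\"a, Seipel, Simons and You~\cite{JNSSY} turned this idea into an implementation methodology. They \emph{unfold} partiality by a linear rule-by-rule translation into total stable models. They handle disjunction by two cooperating normal programs, one generating candidates and the other testing them. They also stress that complexity results do not supply such translations. A useful translation should be efficient, should allow parts of a program to be compiled separately, and should retain the structure of the program.

Two things are not unfolded into a single program in~\cite{JNSSY}. The first is disjunction, for which the obstacle given is conditional on the polynomial hierarchy not collapsing. The second is \emph{maximality}. The maximal partial stable models of a normal program are its regular models~\cite{YY}. The translation of~\cite{JNSSY} supports possibility inference for them, but not certainty inference. Here complexity suggests no obstacle at all. Certainty inference is $\Pi^p_2$-complete both for regular models and for disjunctive stable models~\cite{EG,ELS98}, so one might expect disjunction to absorb maximality. We show that the opposite happens.

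We consider stable ($\ST$), partial stable ($\PS$), M-stable ($\MS$) and L-stable ($\LS$) models, and generate-and-test pairs ($\GT$), for normal ($n$) and disjunctive ($d$) programs. All programs are finite and propositional, and partial models may be filtered by conditions on truth values. The ten formalisms are arranged as follows.

\begin{center}
\begin{tabular}{clll}
\hline
Level $i$ & Formalisms & Base formalism & Capacity $\kappa_i(k)$\\
\hline
1 & $\ST^n,\ \PS^n$ & $\ST^n$ & $k\log k$\\
2 & $\ST^d,\ \PS^d$ & $\ST^d$ & $2^k$\\
3 & $\GT^n,\ \MS^n,\ \LS^n$ & $\GT^n$ & $k^k$\\
4 & $\GT^d,\ \MS^d,\ \LS^d$ & $\GT^d$ & $2^{2^k}$\\
\hline
\end{tabular}
\end{center}

Up to a constant factor in $k$, the capacity is the number of bits that two parts of a program can compare through $k$ shared atoms. Our results address the three criteria above.

\begin{itemize}
\item
\emph{Modularity} (Theorem~\ref{thm:main}). There is a linear, modular, one-to-one translation from level $i$ to level $j$ whenever $i\le j$. If $i>j$, no modular translation preserves even the existence of a solution. The only assumption is that the translation of a rule has size bounded by some function of the size of the rule. New atoms may be shared freely, and facts may be rewritten. This decides the question for all ninety ordered pairs of distinct formalisms.

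\item
\emph{Structure} (Theorem~\ref{thm:width}). Fix any set of models, and let $k_i$ be the least width of a program at level $i$ that represents it, with no limit on size or new atoms. Then
\[
k_2=\Theta(\log(k_1+2)),\quad
k_3=\Theta\Big(\frac{k_2}{\log(k_2+2)}\Big),\quad
k_4=\Theta(\log(k_2+2)).
\]
Thus replacing maximality by disjunction raises treewidth from $k$ to $\Theta(k\log k)$ in the worst case, whether or not the translation is modular. We also obtain bounds for certainty inference that are tight under the Exponential Time Hypothesis (ETH).

\item
\emph{Efficiency} (Theorem~\ref{thm:size}). Suppose that modularity is required only for added facts, which are left unchanged. Then eliminating disjunction while preserving stable models one-to-one can require size $2^{n^{\Omega(1)}}$ for programs of size $n$, even with new atoms.
\end{itemize}

Only the lower bounds on running time use a complexity-theoretic assumption. One consequence concerns the architecture of~\cite{JNSSY}. A generator and a tester, both normal, are more than a way to implement disjunction. They are strictly stronger than disjunction, and what they capture exactly is the regular model semantics.

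Section~\ref{sec:defs} fixes the terminology. The translations are constructed in Section~\ref{sec:unfold}. Section~\ref{sec:width} treats width, and Section~\ref{sec:limits} proves that the missing translations do not exist. Section~\ref{sec:concl} concludes.

Some remarks on earlier work are in order. Janhunen developed the comparison of program classes by polynomial, faithful and modular translations. His intranslatability results assume faithfulness, and assume also that programs of the target class are left unchanged~\cite{Jan01} or that new atoms are private to modules~\cite{Jan06}. The latter assumption excludes the translation of~\cite{JNSSY} itself. Generate-and-test pairs were studied by Eiter and Polleres~\cite{EP} and, as stable-unstable programs, by Bogaerts et al.~\cite{BJT}. Eiter and Polleres compile a pair into a disjunctive program by a non-ground meta-interpreter that guesses an order on atoms. They argue informally that rewriting the rules directly would be difficult. Our theorem shows that no bounded modular rewriting into ground rules exists.

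Section~\ref{sec:width} builds on work about treewidth. We use the local orders and the encoding of assignments by permutations due to Hecher~\cite{Hec22,Hec23}, and the subset construction as used by Capelli and Mengel~\cite{CM}. The connection between encodings and communication is from Mengel and Wallon~\cite{MW}. The addressing idea is related to that of Fichte et al.~\cite{FHP}. The width bounds at levels 1 and 2 are close to what can be assembled from these sources and from~\cite{JPW}. To our knowledge, the treatment of maximality and of pairs, and the classification itself, are new.

\section{DEFINITIONS AND NOTATIONS}
\label{sec:defs}

A \emph{rule} has the form $A\IF B,\naf C$, where $A\neq\emptyset$, $B$ and $C$ are finite sets of atoms from a countably infinite supply. The head $A$ is read disjunctively, and the rule is \emph{normal} if $|A|=1$. A \emph{program} $P$ is a finite set of rules, and $\Hb(P)$ is the set of its atoms. \emph{Size} means the number of atom occurrences. A set of atoms is also viewed as a set of facts. Logarithms are binary.

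\subsection{PARTIAL AND TOTAL MODELS}

A \emph{partial interpretation} $M$ assigns to each atom one of the values $\false<\und<\true$. Negation exchanges $\true$ and $\false$ and fixes $\und$. A body takes the minimum value of its members, and a head the maximum. A rule is satisfied if its head has at least the value of its body. Let $P_M$ be $P$ with each negative literal replaced by its value in $M$. Then $M$ is a \emph{partial stable model} if it is a pointwise minimal model of $P_M$~\cite{Prz}.

The two-valued partial stable models are the \emph{stable models}. Written as sets of true atoms, they are the sets $X$ that are minimal models of the reduct
\[
P^X=\{A\IF B \mid A\IF B,\naf C\in P,\ C\cap X=\emptyset\}.
\]
A partial stable model $M$ is \emph{M-stable} if no other partial stable model agrees with $M$ on all atoms that are true or false in $M$. It is \emph{L-stable} if its set of undefined atoms is minimal under inclusion among the partial stable models~\cite{ELS97}. Every L-stable model is M-stable.

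If all rules with $a$ in the head are normal, then in any partial stable model $a$ has the maximum value of their bodies. Otherwise its value could be lowered. We also need the following form of splitting~\cite{LT,ELS97}.

\begin{lemma}
\label{lem:split}
Let $P=P_1\cup P_2$, and let $U\supseteq\Hb(P_1)$ contain no head atom of $P_2$. Then $M$ is a partial stable model of $P$ if and only if its restriction to $U$ is one of $P_1$, and its restriction to the other atoms is one of $P_2$ with the atoms of $U$ replaced by their values in $M$.
\end{lemma}

\begin{proof}
Lowering values in $U$ cannot violate a rule of $(P_2)_M$, and lowering other values cannot violate a rule of $(P_1)_M$. So a smaller model for either part gives a smaller model of $P_M$. Conversely, if both parts are minimal, a model of $P_M$ below $M$ agrees with $M$ on $U$, and then on the other atoms.
\end{proof}

Three abbreviations are used under the total stable semantics. A \emph{constraint} $\IF B,\naf C$ stands for $f\IF B,\naf C,\naf f$, where $f$ is reserved for this purpose. An atom $a$ is made \emph{free} by the rules $a\IF\naf\hat a$ and $\hat a\IF\naf a$, where $\hat a$ is new. The \emph{guarded} program $P|e$ is $P$ with the atom $e$ added to every body. If guards are free and head no other rules, Lemma~\ref{lem:split} shows that a stable model consists of a choice of guards and a stable model of the rules whose guards were chosen.

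\subsection{FORMALISMS AND TRANSLATIONS}

\begin{definition}
The \emph{instances} of the formalisms and their \emph{solutions} are as follows. The superscript $n$ requires all rules to be normal, and $d$ imposes no restriction.
\begin{itemize}
\item
An instance of $\ST$ is a program. Its solutions are its stable models.
\item
An instance of $\PS$, $\MS$ or $\LS$ is a finite set of rules and \emph{conditions} $(a,D)$ with $D\subseteq\{\true,\und,\false\}$. Its solutions are those partial stable, M-stable or L-stable models of the rules in which, for each condition, $a$ has a value in $D$.
\item
For $\GT$ there are two sorts of atoms, generator atoms and tester atoms. An instance, or \emph{pair}, is a set of rules $G\cup T$. The rules of $G$ contain only generator atoms, and the rules of $T$ have only tester atoms in their heads. Its solutions are the stable models $X$ of $G$ such that $T\cup X$ has no stable model.
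\end{itemize}
An instance is \emph{solvable} if it has a solution.
\end{definition}

Conditions play the role of queries and are applied after the models have been selected. For example, $a$ is true in all regular models if and only if adding the condition $(a,\{\und,\false\})$ gives an unsolvable instance of $\MS^n$. In a pair, $G$ and $T$ use different atoms $f$ for their constraints.

\begin{definition}
A map $\Tr$ from the instances of one formalism to those of another is \emph{modular} if $\Tr(I\cup J)=\Tr(I)\cup\Tr(J)$ always holds. It is \emph{bounded} if, for each rule or condition $r$, the size of $\Tr(\{r\})$ is bounded by a function of the size of $r$. An \emph{unfolding} is a modular map with the following properties.
\begin{enumerate}
\item
$\Tr(\{r\})$ has size linear in that of $r$. Its atoms are copies of the atoms of $r$, of which each atom has a fixed number, or belong to a fixed finite set.
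\item
The solutions of $I$ and $\Tr(I)$ are in one-to-one correspondence. The value of an atom $a$ in a solution is a fixed function of the values of its copies. Moreover, $a$ is true exactly when its first copy is true. This copy is again written $a$.
\end{enumerate}
\end{definition}

Unfoldings are closed under composition. Every modular translation of polynomial size is bounded. We can now state the main result.

\begin{theorem}
\label{thm:main}
Let $F$ be a formalism at level $i$ and $F'$ one at level $j$.
\begin{enumerate}
\item[(a)]
If $i\le j$, there is an unfolding of $F$ into $F'$.
\item[(b)]
If $i>j$, there is no bounded modular map $\Tr$ from $F$ to $F'$ such that, for all $I$, the instance $I$ is solvable if and only if $\Tr(I)$ is.
\end{enumerate}
\end{theorem}

\section{UNFOLDING MAXIMALITY AND TESTS}
\label{sec:unfold}

This section proves Theorem~\ref{thm:main}(a). Rules and conditions introduced ``for each atom $a$'' are included in the translation of every rule or condition that mentions $a$. This makes all the maps below modular.

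\subsection{TRANSLATIONS INTO PAIRS}

We start from the translation of~\cite[Section 3]{JNSSY}, where its earlier history is also described. Let $P^\circ$ consist of
\[
A\IF B,\naf C^\bullet \qquad\text{and}\qquad A^\bullet\IF B^\bullet,\naf C
\]
for each rule $A\IF B,\naf C$ of $P$, and of $a^\bullet\IF a$ for each atom $a$. The partial stable models $M$ of $P$ correspond one-to-one to the stable models $N$ of $P^\circ$. Here $a\in N$ if and only if $a$ is true in $M$, and $a^\bullet\in N$ if and only if $a$ is not false in $M$.

\begin{proposition}
\label{prop:topairs}
For $x\in\{n,d\}$, the formalisms $\ST^x$ and $\PS^x$ unfold into each other, and $\MS^x$ and $\LS^x$ unfold into $\GT^x$. Moreover, $\ST^d$ unfolds into $\GT^n$.
\end{proposition}

\begin{proof}
\textbf{I.} To pass from $\ST^x$ to $\PS^x$, add the condition $(a,\{\true,\false\})$ for each atom. In the other direction use $P^\circ$. A condition that excludes the value $\true$, $\false$ or $\und$ for $a$ contributes the constraint $\IF a$, or $\IF\naf a^\bullet$, or $\IF a^\bullet,\naf a$, respectively.

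\textbf{II.} For $\MS^x$, let the generator be the program just described. The tester contains a primed copy of $P^\circ$, the constraint $\IF\naf d$ for a fixed new atom $d$, and for each atom $a$ the rules
\[
\IF a,\naf a';\qquad \IF a'^\bullet,\naf a^\bullet;\qquad
d\IF a',\naf a;\qquad d\IF a^\bullet,\naf a'^\bullet .
\]
It has a stable model exactly when another partial stable model retains all true and false atoms of the candidate.

For $\LS^x$, add $a^*\IF a^\bullet,\naf a$ to the generator, and replace the four rules above by
\[
a'^*\IF a'^\bullet,\naf a';\qquad \IF a'^*,\naf a^*;\qquad d\IF a^*,\naf a'^*.
\]
Now the tester looks for a strictly smaller set of undefined atoms.

\textbf{III.} The last claim is a rule-by-rule version of the method of~\cite[Section 4]{JNSSY}; see also~\cite{BJT}. The generator makes each atom free and contains $\IF B,\naf A,\naf C$ for each rule $A\IF B,\naf C$. Its stable models correspond to the two-valued models $X$ of $P$. The tester contains $\IF\naf d$ and, for each rule, $\IF B',\naf A',\naf C$. For each atom $a$ it makes $a'$ free and contains $\IF a',\naf a$ and $d\IF a,\naf a'$. Its stable models describe the models of $P^X$ that are proper subsets of $X$.
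\end{proof}

\subsection{TRANSLATING PAIRS INTO MAXIMALITY}

The idea of the converse is to let the tester remain wholly undefined. A stable model of the tester is then a more informative alternative. So the undefined state is maximal exactly when the tester has no stable model.

Let $G\cup T$ be a pair with generator atoms $E$ and tester atoms $Z$, and let $v$ and $w$ be fixed new atoms. The program $P$ consists of $G$, the guarded tester $T|v$, and the rules
\begin{align*}
& v\IF\naf w; \\
& z\IF\naf v;\qquad w\IF z,\naf z && \text{for each } z\in Z;\\
& a^+\IF a,\naf a^+;\qquad a^-\IF\naf a,\naf a^- && \text{for each } a\in E.
\end{align*}
The conditions are $(w,\{\und\})$ and $(a,\{\true,\false\})$ for each $a\in E$. Note that $P$ is normal if the pair is. The last line makes different candidates incomparable for L-stability. A similar device is used in argumentation~\cite{DW}.

By Lemma~\ref{lem:split}, a partial stable model of $P$ restricts to a partial stable model $N$ of $G$. In it, $a^+$ is false if $a$ is false and is undefined otherwise. Likewise $a^-$ is false if $a$ is true and is undefined otherwise. Let $W_N$ be the interpretation that extends $N$ in this way and leaves $v$, $w$ and all of $Z$ undefined.

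\begin{lemma}
\label{lem:wait}
In every partial stable model of $P$, either $v$ and $w$ are both undefined, or $v$ is true and $w$ is false.
\begin{enumerate}
\item
If $Z\neq\emptyset$, the models of the first kind are exactly the $W_N$, where $N$ is a partial stable model of $G$. If $Z=\emptyset$, there are none.
\item
Let $X$ be a stable model of $G$. The models of the second kind that extend $X$ are two-valued on $Z$ and correspond to the stable models of $T\cup X$.
\end{enumerate}
\end{lemma}

\begin{proof}
In a partial stable model $M$, the atom $v$ has the value of $\naf w$. The atom $w$ is undefined if some $z\in Z$ is undefined, and is false otherwise. Fix the values on $E$, and let $Q$ be the part of $P_M$ with heads in $Z\cup\{v,w\}$.

\textbf{I.} Let $v$ and $w$ be undefined. Then $Q$ contains $v\IF\und$ and $z\IF\und$ for all $z\in Z$. Assigning $\und$ to all of $Z\cup\{v,w\}$ satisfies $Q$, because every rule of $T|v$ has $v$ in its body. This assignment lies below $M$, so $M=W_N$.

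Conversely, let $M=W_N$ and $Z\ne\emptyset$. The same rules, together with $w\IF z,\und$, force all these atoms to be at least $\und$. So $W_N$ is a partial stable model.

\textbf{II.} Let $v$ be true, $w$ false, and $M$ two-valued on $E\cup Z$. In $Q$, the atom $v$ is forced to be true, and the rules $z\IF\false$ are vacuous. The rules for $w$ have false bodies in every interpretation below $M$. What remains is the reduct of $T$ with the values on $E$ substituted. The claim follows from Lemma~\ref{lem:split}.
\end{proof}

\begin{proposition}
\label{prop:frompairs}
The construction unfolds $\GT^x$ into $\MS^x$ and into $\LS^x$, for $x\in\{n,d\}$.
\end{proposition}

\begin{proof}
If $Z=\emptyset$, neither instance is solvable. Otherwise the partial stable models that meet the conditions are the $W_X$, where $X$ is a stable model of $G$.

If $T\cup X$ has a stable model, then Lemma~\ref{lem:wait} gives a partial stable model that agrees with $W_X$ wherever $W_X$ is defined and makes $v$ true. Hence $W_X$ is neither M-stable nor L-stable.

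Suppose that $T\cup X$ has no stable model. Let $M$ be a partial stable model whose undefined atoms are all undefined in $W_X$. If $a\in X$, then $a^-$ is defined in $M$, so $a$ is true in $M$. If $a\in E-X$, then $a^+$ is defined in $M$, so $a$ is false in $M$. Thus $M$ extends $X$, and $M=W_X$ by Lemma~\ref{lem:wait}. So $W_X$ is L-stable and hence M-stable.
\end{proof}

\begin{example}
Let $G$ make $a$ free, and let $T=\{z\IF a,\naf z\}$. When $a$ is false, $P$ has a partial stable model in which $v$ is true and $z$ is false. So the model that leaves the tester undefined is not regular. When $a$ is true there is no such alternative, and that model is regular. It corresponds to the only solution $\{a\}$ of the pair.
\end{example}

Propositions~\ref{prop:topairs} and~\ref{prop:frompairs} connect all formalisms within each level, and lead from level 2 to level 3. The steps from level 1 to 2 and from level 3 to 4 are inclusions. This proves Theorem~\ref{thm:main}(a).

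\section{UNFOLDING AND WIDTH}
\label{sec:width}

A \emph{decomposition} of an instance is a tree whose nodes carry sets of atoms, called \emph{bags}. The atoms of each rule or condition lie together in some bag, and the bags containing a given atom form a subtree. The \emph{width} of the instance is the least possible size of the largest bag, that is, its primal treewidth plus one.

Let $V$ be a finite non-empty set of atoms occurring in an instance $I$; for a pair they must be generator atoms. We say that $I$ \emph{represents} $\cM\subseteq 2^V$ if $\cM$ consists of the sets of atoms of $V$ that are true in the solutions of $I$. Let $\mathrm{wd}_F(\cM)$ be the least width of an instance of $F$ representing $\cM$.

An unfolding preserves the represented set. It increases width by at most a constant factor, since we can replace each atom in a bag by its copies and add the fixed atoms to all bags. By Theorem~\ref{thm:main}(a), it therefore suffices to study the four base formalisms.

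\subsection{TREE SYSTEMS}

We compare all formalisms with one device that does not involve logic programs. It is essentially a structured DNNF of bounded width~\cite{CM,MW}.

\begin{definition}
A \emph{system} over $V$ consists of a finite tree, a placement of each atom of $V$ at a node, a finite set of \emph{states} for each edge, and a set of \emph{options} for each node. An option gives a state to each edge at its node and a Boolean value to each atom placed there. A \emph{run} selects one option per node so that the two ends of every edge agree on its state. The system \emph{defines} the family of the sets of atoms made true by its runs.

The \emph{rank} is the largest number of states of an edge. A system is \emph{thin} if every node has at most three edges and at most one atom. We let $b(\cM)$ be the least integer $b\ge0$ such that a thin system of rank at most $2^b$ defines $\cM$.
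\end{definition}

Always $b(\cM)\le|V|$, since a path can carry a whole member of $\cM$ as its state.

\begin{theorem}
\label{thm:width}
Let $\cM\subseteq2^V$ and $b=b(\cM)+16$. For a formalism $F$ at level $1$, $2$, $3$ or $4$, the value $\mathrm{wd}_F(\cM)$ is, respectively,
\[
\Theta\Big(\frac{b}{\log b}\Big),\qquad \Theta(\log b),\qquad
\Theta\Big(\frac{\log b}{\log\log b}\Big),\qquad \Theta(\log\log b).
\]
The implied constants are absolute.
\end{theorem}

The four expressions are the inverses of the capacities $\kappa_i$, up to constant factors. We prove the two directions in separate lemmas.

\subsection{FROM INSTANCES TO SYSTEMS}

For a fixed tree and placement, systems admit three standard operations. \emph{Projection} onto a subset of the atoms forgets values in the options and keeps the rank. \emph{Intersection} uses pairs of states and multiplies the ranks. \emph{Complementation} turns rank $q$ into rank at most $2^q$, as follows.

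Root the tree. Given an assignment, the \emph{type} of an edge is the set of states that it can receive from compatible options chosen in the subtree below it. The type of the edge above a node is determined by the types of the edges below that node and the values of its atoms. Take types as the new states and these dependencies as the new options. At the root, admit exactly the combinations that no old option fits.

\begin{lemma}
\label{lem:tosystem}
There is a constant $C$ with the following property. Let $I$ be an instance of the base formalism at level $i$. Take a decomposition of $I$ in which adjacent bags share at most $k$ atoms, where $k\ge2$. Place every atom at some node whose bag contains it. Then the solutions of $I$ are defined by a system with this tree and placement whose rank is at most $2^{\kappa_i(Ck)}$.
\end{lemma}

\begin{proof}
Assign each rule to a node whose bag contains its atoms. Let $P\subseteq I$, and let $E$ be a set of atoms that occur in no head of $P$. Write $\SM(P,E)$ for the family of sets $M\subseteq\Hb(I)$ that are stable models of $P\cup(M\cap E)$.

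\textbf{I.} Let $P$ be normal. Then $M\in\SM(P,E)$ if and only if $M$ satisfies $P$ and, for some linear order of the atoms, every $a\in M-E$ has a \emph{supporting rule}. This is a rule with head $a$ whose body is true and whose positive body atoms precede $a$.

The state of an edge records the values of the shared atoms, a linear order on them, and a direction of the edge for each of them. There are at most $4^kk!$ states. An option at $t$ is admitted if it is induced by an assignment and a linear order on the bag of $t$ such that
\begin{itemize}
\item the rules of $P$ assigned to $t$ are satisfied, and
\item every true atom of the bag outside $E$ has a supporting rule assigned to $t$, or has an edge directed away from $t$.
\end{itemize}
A member of $\SM(P,E)$ gives a run: use an order of derivation, and direct the edges for $a$ towards a rule that supports $a$.

Conversely, the local assignments of a run combine into a model of $P$. Two linear orders that agree on the intersection of their domains have a common extension. By induction along the tree, all the local orders have one. Following the directions for a true atom $a\notin E$ never reverses an edge, so it ends at a supporting rule. Hence the system defines $\SM(P,E)$.

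\textbf{II.} Let $P$ be disjunctive. Then $M\in\SM(P,E)$ if and only if $M$ satisfies $P$ and there is no model $N\subsetneq M$ of $P^M$ with $N\cap E=M\cap E$. The models of $P$ are defined with rank $2^k$, by recording the values of shared atoms.

The sets $M$ for which such an $N$ exists are defined with rank $2\cdot4^k$. A state records the values of the shared atoms in both $M$ and $N$, and whether an atom placed below the edge lies in $M-N$. Complementation and intersection now define $\SM(P,E)$ with rank at most $2^k\cdot2^{2\cdot4^k}$.

\textbf{III.} Taking $P=I$ and $E=\emptyset$ settles levels 1 and 2. For a pair $G\cup T$, let $E$ be its set of generator atoms. The solutions form the projection of $\SM(G,\emptyset)$ onto $E$, minus the projection of $\SM(T,E)$ onto $E$. This needs rank at most $q2^q$, where $q$ is the bound from \textbf{I} at level 3 and from \textbf{II} at level 4.
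\end{proof}

\subsection{FROM SYSTEMS TO INSTANCES}

The converse rests on small programs that compare long messages. A \emph{matcher} consists of programs $S_\alpha$ and $R_\alpha$, indexed by \emph{addresses}, such that $S_\alpha\cup R_\beta$ has a stable model if and only if $\alpha=\beta$.

\begin{lemma}
\label{lem:matcher}
For each $k\ge1$ there is a normal matcher with $k!$ addresses and a disjunctive matcher with $2^{2^k}$ addresses. Each uses at most $2k+4$ atoms altogether. In both, all the programs $R_\beta$ are normal.
\end{lemma}

\begin{proof}
\textbf{I.} The addresses are the permutations of $\{1,\dots,k\}$. With $1\le j<k$ and $1\le l\le k$, put
\begin{align*}
S_\alpha:&\quad p_{\alpha(1)}\IF;\qquad p_{\alpha(j+1)}\IF q_{\alpha(j)};\qquad \IF\naf q_l;\\
R_\beta:&\quad q_{\beta(1)}\IF p_{\beta(1)};\qquad q_{\beta(j+1)}\IF p_{\beta(j+1)},q_{\beta(j)}.
\end{align*}
A stable model exists exactly when the positive rules derive every $q_l$. They do so if $\alpha=\beta$. Conversely, each $p_l$ and $q_l$ has only one rule. So $q_{\alpha(j)}$ must be derived before $q_{\alpha(j+1)}$, and $q_{\beta(j)}$ before $q_{\beta(j+1)}$. This forces $\alpha=\beta$.

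\textbf{II.} The addresses are the functions from $\{0,1\}^k$ to $\{0,1\}$, and we use saturation~\cite{EG}. The atoms are $y_j^0,y_j^1$ for $1\le j\le k$, together with $z^0$, $z^1$ and $\sat$. For $x\in\{0,1\}^k$ let $Y_x=\{y_1^{x_1},\dots,y_k^{x_k}\}$. With $a$ ranging over all the atoms $y_j^0,y_j^1,z^0,z^1$, put
\begin{align*}
S_\alpha:&\quad y_j^0\lor y_j^1\IF;\qquad z^{\alpha(x)}\IF Y_x;\qquad a\IF\sat;\qquad \IF\naf\sat;\\
R_\beta:&\quad \sat\IF z^{\beta(x)},Y_x.
\end{align*}
The only candidate for a stable model contains $\sat$ and hence all these atoms. If $\alpha=\beta$, it is the only model of the positive rules, since every model includes some $Y_x$. If $\alpha(x)\ne\beta(x)$, then $Y_x\cup\{z^{\alpha(x)}\}$ is a smaller model of them.
\end{proof}

For $k\ge2$ we shall use the matcher with parameter $2k$, normal at levels 1 and 3 and disjunctive at levels 2 and 4. Since $(2k)!\ge2k^k$, its number of addresses is
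\begin{equation}
\label{eq:addresses}
\text{at least } 2^{\kappa_i(k)} \text{ for } i=1,2,\qquad
\text{and at least } 2\kappa_i(k) \text{ for } i=3,4.
\end{equation}

We often require \emph{exactly one} atom in a set of free atoms to be true. This adds only a constant to the bag size of a given decomposition. Duplicate bags until the tree is rooted and binary and each atom of the set has a leaf of its own. Give each node $t$ a new free atom $c_t$. Constraints make $c_t$ equal to the designated atom at such a leaf, and false at other leaves. At an inner node they require that at most one child atom is true, and that $c_t$ is true exactly when one is. At the root they make $c_t$ true. Each bag receives $f$, $c_t$, $\hat c_t$ and the atoms of at most two children.

The next lemma uses a single matcher to inspect a whole generator. Fix a normal generator $G$ and a matcher with $m$ atoms. A \emph{signal} consists of a side ($S$ or $R$), a generator atom, a label and an address. Two signals \emph{clash} in $X$ if they have opposite sides, the same label and the same address, and both their generator atoms lie in $X$.

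\begin{lemma}
\label{lem:clash}
For every finite set of signals there is a tester $T$ such that $T\cup X$ has a stable model if and only if two signals clash in $X$. It is normal if the matcher is.

Suppose that the labels can be added as vertices to a decomposition of $G$ so that the atom and the label of each signal share a bag, and all bags have size at most $h$. Then $G\cup T$ has width $O(h+m)$.
\end{lemma}

\begin{proof}
Take free tester atoms $e_\sigma$ for the signals and $d_\lambda$ for the labels. Require exactly one $e_\sigma$ on side $S$, exactly one on side $R$, and exactly one $d_\lambda$. For a signal $\sigma$ with atom $g$, label $\lambda$ and address $\alpha$, include the constraints
\[
\IF e_\sigma,\naf g\qquad\text{and}\qquad \IF e_\sigma,\naf d_\lambda .
\]
Include also $S_\alpha|e_\sigma$ or $R_\alpha|e_\sigma$, according to its side. The constraints select two signals on opposite sides with the same label and true generator atoms. The matcher then compares their addresses.

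For the width, replace each label by $d_\lambda$ and $\hat d_\lambda$. For each signal, attach a leaf $\{e_\sigma,\hat e_\sigma,g,d_\lambda\}$ to a bag containing $g$ and $d_\lambda$. Add the atoms of the matcher to all bags. Finally, add the three exactly-one requirements.
\end{proof}

\begin{lemma}
\label{lem:fromsystem}
If $k\ge2$ and $b(\cM)\le\kappa_i(k)$, then an instance of width $O(k)$ of the base formalism at level $i$ represents $\cM$.
\end{lemma}

\begin{proof}
Take a thin system of rank at most $2^{\kappa_i(k)}$ that defines $\cM$. Call one end of each edge its sender and the other its receiver. Make the atoms of $V$ free, and take a free atom $e_o$ for each option $o$ of each node. If a node carries an atom, add constraints saying that each true $e_o$ at this node forces the atom to have the value given by $o$.

\textbf{I.} Let $i\in\{1,2\}$. Give each edge its own copy of the matcher, with only $f$ in common. By~(\ref{eq:addresses}) we can regard states as addresses. Require exactly one $e_o$ at each node. If $o$ gives an edge the state $\alpha$, include $S_\alpha|e_o$ or $R_\alpha|e_o$ from the matcher of that edge, according as $o$ belongs to its sender or receiver. A choice of options extends to a stable model exactly when it is a run.

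For each node form a central bag. It holds $f$, the atoms of its at most three matchers, and its atom $a$ together with $\hat a$, if there is one. For each option attach a copy of this bag enlarged by $e_o$ and $\hat e_o$. Add the exactly-one requirement within this piece. Joining the pieces along the edges of the system gives a decomposition with bags of size $O(k)$.

\textbf{II.} Let $i\in\{3,4\}$, and regard states as strings of $b=\kappa_i(k)$ bits. The rules introduced before \textbf{I} go into the generator. For each node $t$, add $\mathit{ok}_t\IF e_o$ for all its options $o$, and the constraint $\IF\naf\mathit{ok}_t$. So the generator chooses at least one option at every node.

By~(\ref{eq:addresses}), we can use the elements of $\{1,\dots,b\}\times\{0,1\}$ as addresses. The labels are the edges. Suppose that $o$ gives the edge $\lambda$ the state $s$. For each $j\le b$, create a signal with atom $e_o$ and label $\lambda$. At the sender it has side $S$ and address $(j,s_j)$. At the receiver it has side $R$ and address $(j,1-s_j)$. Use the tester of Lemma~\ref{lem:clash}.

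A clash occurs exactly when two chosen options at opposite ends of an edge disagree on its state. So picking one chosen option per node in a solution gives a run, and every run gives a solution.

For each node, take a central bag holding $f$, $\mathit{ok}_t$, the labels of its edges, and its atom $a$ together with $\hat a$, if there is one. Attach one enlarged copy per option as before, and join the central bags along the edges. These bags have constant size, so the pair has width $O(k)$ by Lemma~\ref{lem:clash}.
\end{proof}

\noindent\textbf{PROOF OF THEOREM~\ref{thm:width}.}
Lemma~\ref{lem:fromsystem} gives the upper bounds. For the lower bounds, let an instance of width $k$ of the base formalism at level $i$ represent $\cM$. Duplicate bags until the tree has degree at most three and each atom of $V$ can be placed at a node of its own. Lemma~\ref{lem:tosystem}, followed by projection onto $V$, gives a thin system. Hence $b(\cM)\le\kappa_i(C(k+1))$.
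\hfill$\Box$

\begin{corollary}
\label{cor:price}
Consider replacing instances of width $k$ by instances at a lower level that represent the same set. The width needed in the worst case is $\Theta(k\log k)$ from level 3 to level 2. It is $2^{\Theta(k)}$ from level 2 to level 1, and from level 4 to level 3.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:width}, it suffices to find for each large $n$ a set $\cM$ with $b(\cM)=\Theta(n)$. Let $|V|=n\ge8$. Every thin system has a node whose removal leaves components with at most $n/2$ atoms each. One of these has at least $(n-1)/3\ge n/4$ atoms. So some edge has at most $3n/4$ atoms on either side.

Each state of this edge contributes the product of a family of subsets on one side and a family on the other. A set defined with rank at most $2^b$ can therefore be described by $n+2^{b+1}2^{3n/4}$ bits. This is less than $2^n$ if $b\le n/4-2$. Hence some $\cM$ has $n/4-2<b(\cM)\le n$.
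\end{proof}

\subsection{QUERY ANSWERING}

The capacities also govern running time. Bounds of the following shape are known for projected counting~\cite{Hec23} and for epistemic programs~\cite{FH}. Recall that ETH states that 3-SAT with $n$ variables cannot be decided in time $2^{o(n)}$~\cite{IP}.

\begin{theorem}
\label{thm:eth}
Let $P$ be a program of size $s$ and width $k$. Whether a given atom is true in all M-stable models of $P$ can be decided in time
\[
2^{2^{O(k\log k)}}s^{O(1)}\ \text{ if $P$ is normal},\qquad
2^{2^{2^{O(k)}}}s^{O(1)}\ \text{ in general}.
\]
Under ETH, the $O$ in the top exponent cannot be replaced by $o$ in either bound. The same holds for L-stable models.
\end{theorem}

\begin{proof}
Unfold the complementary problem into a pair. Compute a decomposition with bags of size $O(k)$ in time $2^{O(k)}s^{O(1)}$~\cite{BDD}, and make its degree at most three. The system of Lemma~\ref{lem:tosystem} can then be built, and tested for a run from the leaves up, in time $2^{\kappa_i(O(k))}s^{O(1)}$.

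For the lower bounds, let $\phi$ be a 3-CNF formula with $n$ variables. For each clause, $G$ has atoms $g_1,g_2,g_3$ and the rules
\[
g_1\IF\naf g_2,\naf g_3;\qquad g_2\IF\naf g_1,\naf g_3;\qquad g_3\IF\naf g_1,\naf g_2.
\]
Its stable models choose one literal in each clause. Each literal occurrence gives a signal with the corresponding atom. The side is determined by the sign, the address is the variable, and there is only one label.

Take the smallest normal, or disjunctive, matcher of Lemma~\ref{lem:matcher} with at least $n$ addresses. The pair from Lemma~\ref{lem:clash} is computable in polynomial time, and it is solvable exactly when $\phi$ is satisfiable. Its width is $O(\log n/\log\log n)$, or $O(\log\log n)$, respectively. Let $P$ be the program of Proposition~\ref{prop:frompairs}, without the conditions.

If $\phi$ is satisfiable, then $v$ is undefined in some L-stable model of $P$. Conversely, suppose that $v$ is not true in an M-stable model. By Lemma~\ref{lem:wait}, this model is some $W_N$. In $N$, each triple $g_1,g_2,g_3$ is either two-valued or wholly undefined. Choosing a literal in each undefined triple gives a stable model $X$ of $G$, and $W_X$ agrees with $W_N$ wherever $W_N$ is defined. Hence $N=X$ by maximality. So $W_N$ meets the conditions, and $\phi$ is satisfiable.

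Under either semantics, $v$ is therefore true in all models exactly when $\phi$ is unsatisfiable. An algorithm with $o$ in place of $O$ would decide this in time $2^{n^{o(1)}}n^{O(1)}$.
\end{proof}

\section{LIMITS OF UNFOLDING}
\label{sec:limits}

We now prove Theorem~\ref{thm:main}(b). It does not follow from Theorem~\ref{thm:width}, because the translation need only preserve solvability, and nothing is assumed about how it names its atoms. We first bound the number of atoms that separately compiled parts must share. We then show that a bounded modular translation can be forced to share too few.

\subsection{SEPARATE COMPILATION}

An \emph{equality test of length $b$} consists of instances $A_x$ and $B_y$, for $x,y\in\{0,1\}^b$, such that $A_x\cup B_y$ is solvable if and only if $x=y$. Its \emph{interface} is the set of atoms common to $\bigcup_xA_x$ and $\bigcup_yB_y$.

\begin{lemma}
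\label{lem:eqlower}
If an equality test in a formalism at level $j$ has length $b$ and an interface of $m$ atoms, then $b\le\kappa_j(C'(m+2))$ for an absolute constant $C'$.
\end{lemma}

\begin{proof}
Unfolding into the base formalism leaves an interface of $O(m+1)$ atoms, so we may work there. Take new free atoms $e_x$ and $e'_y$; in a pair they are generator atoms. Let $I$ consist of their rules and all the programs $A_x|e_x$ and $B_y|e'_y$. Then $I$ has a solution in which $e_x$ and $e'_y$ are the only true guards if and only if $x=y$.

There is a decomposition of $I$ with two bags, one for each side, and their intersection is the interface. Apply Lemma~\ref{lem:tosystem} to it. For each $x$, choose a run in which $e_x$ and $e'_x$ are the only true guards. Suppose that the runs for $x\neq y$ give the edge the same state. Then the first option of one run and the second option of the other form a run whose only true guards are $e_x$ and $e'_y$. This is impossible, so the rank is at least $2^b$.
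\end{proof}

\begin{lemma}
\label{lem:equpper}
For $i\in\{2,3,4\}$ and $k\ge2$, the base formalism at level $i$ has an equality test of length $\kappa_i(k)$ with an interface of $O(k)$ atoms. Moreover, all its rules have size at most three, and each rule of each $B_y$ contains at most one interface atom.
\end{lemma}

\begin{proof}
Let $b=\kappa_i(k)$. At level 2, the disjunctive matcher is such a test, apart from the last requirements. At levels 3 and 4, let the generator be empty, and use the addresses $\{1,\dots,b\}\times\{0,1\}$ provided by~(\ref{eq:addresses}).

The part $A_x$ requires exactly one of the free atoms $e_1,\dots,e_b$ and contains $S_{(j,x_j)}|e_j$ for all $j$. The part $B_y$ requires exactly one of the free atoms $e'_1,\dots,e'_b$ and contains $R_{(j,1-y_j)}|e'_j$ for all $j$. The two sides use different auxiliary atoms, so they share only atoms of the matcher. The tester has a stable model exactly when $x_j\ne y_j$ for some $j$. So the pair is solvable exactly when $x=y$.

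It remains to shorten the rules. We may replace some body literals $L$ of a rule by a new atom $d$ and add $d\IF L$. This is the reverse of partial evaluation. It extends each stable model uniquely, by making $d$ true when $L$ is, in any context that does not mention $d$.

Apply this first to every single body literal of every normal rule, and then to pairs of new atoms, until each original non-empty body has become one new atom. The resulting rules have size at most three and contain at most one old atom. The only other rules are $y_j^0\lor y_j^1\IF$, possibly with a guard. They have size at most three and occur only in the parts $A_x$.
\end{proof}

\begin{corollary}
\label{cor:separate}
Replace each part of the test in Lemma~\ref{lem:equpper}, in any way, by an instance at a lower level, so that the solvability of every union $A_x\cup B_y$ is preserved. The interface then has $\Omega(k\log k)$ atoms when passing from level 3 to level 2. It has $2^{\Omega(k)}$ atoms when passing from level 2 to level 1, or from level 4 to level 3.
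\end{corollary}

This is immediate from Lemma~\ref{lem:eqlower}. It assumes nothing about the size or computability of the compiled parts.

\subsection{MODULAR TRANSLATIONS}

A modular translation may use the same new atom for rules that have no atom in common. We remove this difficulty by choosing the names of the source atoms. The argument is in the spirit of the canonical Ramsey theorem~\cite{ER}.

\begin{lemma}
\label{lem:naming}
Let $\Tr$ be a bounded modular map on a base formalism. There is a constant $K$ with the following property. Let $\mathcal A$ and $\mathcal B$ be finite sets of rules of size at most three that have $m$ atoms in common. Suppose that each rule of $\mathcal B$ contains at most one of these atoms. Then there is an injective renaming $\theta$, preserving sorts, such that $\Tr(\theta\mathcal A)$ and $\Tr(\theta\mathcal B)$ have at most $K(m+1)$ atoms in common.
\end{lemma}

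\begin{proof}
We may assume that $\mathcal A$ and $\mathcal B$ are non-empty. Number the atoms of each sort by the natural numbers. Consider rules of size at most three whose distinct atoms have distinct numbers. Such a rule is determined by the increasing tuple $\bar a$ of these numbers and by one of finitely many \emph{shapes}. The shape records the sort of each atom and where it occurs.

As $\Tr$ is bounded, the translation of such a rule has at most $c$ atoms, for a constant $c$. For each shape, list these atoms as $h_1(\bar a),\dots,h_c(\bar a)$, padding with a dummy symbol. We obtain finitely many functions $h$. Let $K$ be their number.

\textbf{I.} Colour each six-element set of numbers by recording which equalities $h(\bar a)=h'(\bar b)$ hold for increasing tuples taken from it, where tuples are identified by their positions in the set. There are finitely many colours. By Ramsey's theorem there is an infinite set $H$ all of whose six-element subsets have the same colour. For tuples from $H$, the truth of $h(\bar a)=h'(\bar b)$ now depends only on $h$, $h'$ and the order type of $(\bar a,\bar b)$. Indeed, their union can be padded to six elements with larger members of $H$.

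Call a position \emph{idle} for $h$ if $h$ has the same value on any two increasing tuples from $H$ that differ only at that position. All such pairs have the same order type, up to exchanging the two tuples. So a single pair with equal values shows that the position is idle.

Furthermore, $h$ has the same value on any two increasing tuples from $H$ that agree at all non-idle positions. To see this, raise each of them to their coordinatewise maximum, one position at a time from right to left. Every intermediate tuple is increasing, and only idle positions change.

\textbf{II.} Let $\theta$ give the atoms distinct numbers, using only every second element of $H$. By modularity, an atom common to the two translations has the form $h(\bar a)=h'(\bar b)$, where $\bar a$ comes from a rule of $\theta\mathcal A$ and $\bar b$ from a rule of $\theta\mathcal B$.

Suppose that the entry $a_p$ does not occur in $\bar b$. Let $\bar a^+$ result from replacing $a_p$ by the next element of $H$, which is unused. Then $(\bar a^+,\bar b)$ has the same order type as $(\bar a,\bar b)$. So $h(\bar a^+)=h'(\bar b)=h(\bar a)$, and $p$ is idle for $h$.

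At most one entry of $\bar a$ occurs in $\bar b$, and it is the number of one of the $m$ common atoms. Hence either $h$ has no non-idle position and is constant, or it has exactly one and this holds the number of a common atom. By \textbf{I}, each function $h$ accounts for at most $m+1$ atoms common to the translations.
\end{proof}

\noindent\textbf{PROOF OF THEOREM~\ref{thm:main}(b).}
Suppose that such a map $\Tr$ exists. By composing it with an unfolding, we may assume that $F$ is the base formalism at level $i$. For $k\ge2$, take the test of Lemma~\ref{lem:equpper}, and apply Lemma~\ref{lem:naming} to $\mathcal A=\bigcup_xA_x$ and $\mathcal B=\bigcup_yB_y$. Since
\[
\Tr(\theta A_x)\cup\Tr(\theta B_y)=\Tr(\theta(A_x\cup B_y)),
\]
the instances $\Tr(\theta A_x)$ and $\Tr(\theta B_y)$ form an equality test in $F'$. It has length $\kappa_i(k)$ and an interface of $O(k)$ atoms. By Lemma~\ref{lem:eqlower}, there is a constant $C''$ such that $\kappa_i(k)\le\kappa_j(C''k)$ for all $k\ge2$. This is false for large $k$ when $i>j$.
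\hfill$\Box$

\begin{remark}
The tests at levels 3 and 4 contain no generator atoms. Their unfoldings by Proposition~\ref{prop:frompairs} have only the condition $(w,\{\und\})$, which holds exactly when $v$ is not true. So the impossibility results for M-stable and L-stable models hold already for certainty inference of one fixed atom.
\end{remark}

\subsection{MODULARITY FOR FACTS ONLY}

A different requirement is that a program be translated as a whole and remain correct when facts are added. Disjunction can always be eliminated in this sense. An exponential increase in size is known to be necessary under a complexity-theoretic assumption~\cite{EFTW}. For one-to-one translations we can dispense with the assumption, even when new atoms are allowed.

We use the following result of Alon and Boppana~\cite{AB}; see also~\cite[Chapter 9]{Juk}. Let $s=\lfloor n^{1/4}\rfloor$. Consider a monotone circuit on the edges of an $n$-vertex graph that accepts all $s$-cliques and rejects all $(s-1)$-colourable graphs. Then its size is $2^{\Omega(n^{1/8})}$. Monotone circuits were applied to Datalog in a related way in~\cite{ACY}.

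\begin{theorem}
\label{thm:size}
There are disjunctive programs $P_n$ of size $O(n^3)$ and sets $E_n\subseteq\Hb(P_n)$ with the following property. Let $Q$ be a normal program such that, for every $D\subseteq E_n$, restriction to $\Hb(P_n)$ is a bijection from the stable models of $Q\cup D$ to those of $P_n\cup D$. Then $Q$ has size $2^{\Omega(n^{1/8})}$.
\end{theorem}

\begin{proof}
Let $E_n$ contain an atom $e_{xy}$ for each possible edge on $n$ vertices, where $n$ is large. For all vertices $x\neq y$ and colours $l<s$, the program $P_n$ contains
\[
c_{x,1}\lor\dots\lor c_{x,s-1}\IF;\qquad \sat\IF e_{xy},c_{x,l},c_{y,l};
\]
\[
c_{x,l}\IF\sat;\qquad e_{xy}\IF\sat;\qquad \IF\naf\sat .
\]
If the graph $D$ is $(s-1)$-colourable, then $P_n\cup D$ has no stable model. Otherwise it has exactly one, and this includes $E_n$. In particular, $Q\cup E_n$ has exactly one stable model $N$.

We claim that $D$ is not $(s-1)$-colourable if and only if the least model of $Q^N\cup D$ includes $N$. This least model is always a subset of $N$. If it equals $N$, then $N$ is a stable model of $Q\cup D$, so $D$ is not colourable. Conversely, if $D$ is not colourable, then $Q\cup D$ has a stable model $N'\supseteq E_n$. Then $N'$ is also a stable model of $Q\cup E_n$. Hence $N'=N$, which proves the claim.

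The program $Q^N$ is positive and normal and does not depend on $D$. Iterating its immediate consequence operator once per atom gives a monotone circuit for the claimed condition. Its size is quadratic in $n^2$ plus the size of $Q$. The cited bound completes the proof.
\end{proof}

\section{CONCLUSIONS}
\label{sec:concl}

Under bounded modular translations, the ten formalisms considered here form a chain of four levels. Partiality by itself adds nothing, as shown in~\cite{JNSSY}. Disjunction adds one level, and maximality adds two. The second level of the polynomial hierarchy is thereby split: disjunction can be unfolded into regular models of normal programs, but not conversely. The reason is that a tester with positive recursion can examine the order in which shared atoms are derived, whereas a minimality test examines only subsets of them. The same difference determines the least width of every set of models.

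The results concern finite ground programs. They do not exclude non-ground meta-interpreters such as that of~\cite{EP}, although the width bounds apply to their ground instances. The representations of optimal width constructed here can be very large, and we have not determined how much width can be saved within polynomial size.

\renewcommand{\refname}{REFERENCES}
\begin{thebibliography}{99}

\bibitem{ACY} F.~Afrati, S.~Cosmadakis, and M.~Yannakakis. On Datalog vs.\ polynomial time. \emph{Journal of Computer and System Sciences} 51, 1995.

\bibitem{AB} N.~Alon and R.~Boppana. The monotone circuit complexity of Boolean functions. \emph{Combinatorica} 7, 1987.

\bibitem{BDD} H.~Bodlaender, P.~Drange, M.~Dregi, F.~Fomin, D.~Lokshtanov, and M.~Pilipczuk. A $c^kn$ 5-approximation algorithm for treewidth. \emph{SIAM Journal on Computing} 45, 2016.

\bibitem{BJT} B.~Bogaerts, T.~Janhunen, and S.~Tasharrofi. Stable-unstable semantics: Beyond NP with normal logic programs. \emph{Theory and Practice of Logic Programming} 16, 2016. arXiv:1608.01835.

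\bibitem{CM} F.~Capelli and S.~Mengel. Knowledge compilation, width and quantification. arXiv:1807.04263, 2018.

\bibitem{DW} W.~Dvo\v{r}\'ak and S.~Woltran. On the intertranslatability of argumentation semantics. \emph{Journal of Artificial Intelligence Research} 41, 2011.

\bibitem{EFTW} T.~Eiter, M.~Fink, H.~Tompits, and S.~Woltran. On eliminating disjunctions in stable logic programming. In \emph{Proceedings of KR}, 2004.

\bibitem{EG} T.~Eiter and G.~Gottlob. On the computational cost of disjunctive logic programming: Propositional case. \emph{Annals of Mathematics and Artificial Intelligence} 15, 1995.

\bibitem{ELS97} T.~Eiter, N.~Leone, and D.~Sacc\`a. On the partial semantics for disjunctive deductive databases. \emph{Annals of Mathematics and Artificial Intelligence} 19, 1997.

\bibitem{ELS98} T.~Eiter, N.~Leone, and D.~Sacc\`a. Expressive power and complexity of partial models for disjunctive deductive databases. \emph{Theoretical Computer Science} 206, 1998.

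\bibitem{EP} T.~Eiter and A.~Polleres. Towards automated integration of guess and check programs in answer set programming: A meta-interpreter and applications. \emph{Theory and Practice of Logic Programming} 6, 2006. arXiv:cs/0501084.

\bibitem{ER} P.~Erd\H{o}s and R.~Rado. A combinatorial theorem. \emph{Journal of the London Mathematical Society} 25, 1950.

\bibitem{FH} J.~Fandinno and M.~Hecher. Treewidth-aware complexity for evaluating epistemic logic programs. In \emph{Proceedings of IJCAI}, 2023.

\bibitem{FHP} J.~Fichte, M.~Hecher, and A.~Pfandler. Lower bounds for QBFs of bounded treewidth. In \emph{Proceedings of LICS}, 2020. arXiv:1910.01047.

\bibitem{Hec22} M.~Hecher. Treewidth-aware reductions of normal ASP to SAT -- Is normal ASP harder than SAT after all? \emph{Artificial Intelligence} 304, 2022. arXiv:2210.03553.

\bibitem{Hec23} M.~Hecher. Characterizing structural hardness of logic programs: What makes cycles and reachability hard for treewidth? arXiv:2301.07472, 2023.

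\bibitem{IP} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. \emph{Journal of Computer and System Sciences} 62, 2001.

\bibitem{JPW} M.~Jakl, R.~Pichler, and S.~Woltran. Answer-set programming with bounded treewidth. In \emph{Proceedings of IJCAI}, 2009.

\bibitem{Jan01} T.~Janhunen. On the effect of default negation on the expressiveness of disjunctive rules. In \emph{Proceedings of LPNMR}, 2001.

\bibitem{Jan06} T.~Janhunen. Some (in)translatability results for normal logic programs and propositional theories. \emph{Journal of Applied Non-Classical Logics} 16, 2006.

\bibitem{JNSSY} T.~Janhunen, I.~Niemel\"a, D.~Seipel, P.~Simons, and J.-H.~You. Unfolding partiality and disjunctions in stable model semantics. \emph{ACM Transactions on Computational Logic} 7, 2006. arXiv:cs/0303009.

\bibitem{Juk} S.~Jukna. \emph{Boolean Function Complexity}. Springer, 2012.

\bibitem{LT} V.~Lifschitz and H.~Turner. Splitting a logic program. In \emph{Proceedings of ICLP}, 1994.

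\bibitem{MW} S.~Mengel and R.~Wallon. Graph width measures for CNF-encodings with auxiliary variables. \emph{Journal of Artificial Intelligence Research} 67, 2020. arXiv:1905.05290.

\bibitem{Prz} T.~Przymusinski. Stable semantics for disjunctive programs. \emph{New Generation Computing} 9, 1991.

\bibitem{YY} J.-H.~You and L.~Y.~Yuan. A three-valued semantics for deductive databases and logic programs. \emph{Journal of Computer and System Sciences} 49, 1994.

\end{thebibliography}

\end{document}
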